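# Conditions for Absolute Continuity of Adjoint States under Singular State Constraints

Claude

*Autonomous unpublished manuscript*

We study trajectories that satisfy the maximum principle for a Bolza problem with a state constraint $x(t)\in K$, assuming that the Hamiltonian $H$ is finite and continuous along the trajectory. Frankowska proved absolute continuity of the adjoint state of a normal extremal when $K$ is a qualified finite intersection of $C^{1,1}$ domains and $\partial H/\partial p$ is locally Lipschitz and strongly monotone in normal directions. We extend this theorem to a larger class of sleek sets, which contains all sleek semialgebraic and subanalytic sets. No constraint qualification or curvature bound is needed. For this class we also weaken the assumptions on $H$. The velocity is absolutely continuous whenever $\partial H/\partial p$ is locally Lipschitz. If $H$ is semialgebraic and is not constant on any segment of normal direction, then the adjoint state is absolutely continuous on the open time interval, even for nondifferentiable $H$ and abnormal extremals. For semialgebraic data we obtain in addition a Hölder estimate, provided that $K$ is subsmooth, the segment condition holds throughout $K$, and the solution of the adjoint system is Lipschitz. Examples show that "semialgebraic" cannot be replaced by "$C^\infty$", either for the inequalities defining $K$ or for $H$.

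*Keywords:* Optimal control, state constraints, adjoint state, Cantor part, semialgebraic set, stratification

*2020 Mathematics Subject Classification:* 49N60, 49K15, 49J52, 14P10

## 1. Introduction

Let $K$ be a closed subset of $\mathbb R^n$. We deal with solutions of

$$x'(t)=f(t,x(t),u(t)),\qquad u(t)\in U(t)\quad\text{a.e. in }[0,1] \tag{1}$$

that obey the constraint

$$x(t)\in K\quad\text{for all }t\in[0,1], \tag{2}$$

and with the Bolza problem

$$\text{minimize }\ \varphi(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt\quad\text{subject to (1), (2), }(x(0),x(1))\in K_1. \tag{3}$$

For $\lambda\in\{0,1\}$ the Hamiltonian of this problem is

$$H(t,x,\eta)=\sup_{u\in U(t)}\big(\langle\eta,f(t,x,u)\rangle-\lambda L(t,x,u)\big). \tag{4}$$

Under suitable hypotheses (see [20]), the maximum principle attaches to an optimal pair $(z,\bar u)$ a number $\lambda$, an absolutely continuous solution $p$ of an adjoint system, and a function

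$$\psi(t)=\int_{[0,t]}\nu\,d\mu\quad(0<t\le1),\qquad \nu(t)\in N_K(z(t))\cap B\quad\mu\text{-a.e.} \tag{5}$$

Here $\psi(0)=0$, $\mu$ is a finite positive measure, $N_K$ is Clarke's normal cone and $B$ is the closed unit ball. The *adjoint state* $q=p+\psi$ satisfies

$$\langle q(t),z'(t)\rangle-\lambda L(t,z(t),\bar u(t))=H(t,z(t),q(t))\quad\text{a.e.} \tag{6}$$

A priori, $q$ only has bounded variation. It may jump, and it may have a Cantor (singular continuous) part.

Frankowska [13, Theorem 4.2] excluded both possibilities on $(0,1)$ for $\lambda=1$ and for constraints of the form

$$K=\bigcap_{j=1}^m\{d_j\le0\},\qquad 0\notin co\{\nabla d_j(x)\mid d_j(x)=0\}\quad\forall x\in\partial K, \tag{7}$$

where each $d_j$ is a signed distance function of class $C^{1,1}_{loc}$ near its zero set. She assumed that the gradient $\partial H/\partial p$ of $H$ in its last variable is locally Lipschitz and strongly monotone in the directions of $N_K$. She concluded that $q$ and $z'$ are absolutely continuous, and Lipschitz if $p$ is. For general sleek sets, that is, sets whose contingent and Clarke tangent cones agree, her results give only continuity.

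Many simple sleek sets are not of the form (7). Examples are the Lorentz cone in $\mathbb R^3$, the cusp $\{x_2^2\le x_1^3\}$, and the exterior $\{\sum|x_i|^{3/2}\ge1\}$ of a convex obstacle. The last two do not even have positive reach.

We work with sets that *have a skeleton*. This means that every normal at $x$ is a linear combination of gradients of functions vanishing at $x$, taken from one countable family of $C^{1,1}_{loc}$ functions (Definition 2.2). The sets (7) have a skeleton, and so do all closed semialgebraic and subanalytic sets. Suppose that $K$ is sleek and has a skeleton, that (5), (6) hold, and that $H$ is finite and continuous on $graph(z)\times\mathbb R^n$. We prove the following.

*a)* If $\partial H/\partial p$ is locally Lipschitz, then $z'$ is absolutely continuous. No strong or strict monotonicity is required (Theorem 3.3).

*b)* If moreover $\partial H/\partial p$ is strongly monotone in normal directions, in a pointwise sense, then $q$ is absolutely continuous on $(0,1)$ (Theorem 4.1 B).

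*c)* If $H$ is semialgebraic, then $q$ is absolutely continuous on $(0,1)$ as soon as $H(t,z(t),\cdot)$ is not constant on any nontrivial segment with direction in $N_K(z(t))$. Here $H$ may be nondifferentiable and $\lambda$ may vanish. It is enough that $H(t,z(t),\eta)$ be a semialgebraic function of $\eta$ and of finitely many absolutely continuous functions of $t$ (Theorem 4.1 A).

Without sleekness, the same conditions still exclude a Cantor part. Together with the estimate of Proposition 4.2, these statements contain all of [13, Theorem 4.2]. Statement *c)* also shows that, for semialgebraic data, the hypotheses which give continuity of $q$ in [13, Corollary 3.5] already give absolute continuity.

Lipschitz regularity under state constraints goes back to Hager [15] and Malanowski [17]. Galbraith and Vinter [14] and Shvartsman and Vinter [19] weakened linear independence of the active constraints to positive linear independence, and Bonnans [7] treated constraints of higher order. Continuity properties of the multiplier for regular smooth constraints are studied in [2, 16]. Bettiol and Frankowska [5] proved Hölder continuity of the adjoint state for smooth constraints, and a weaker "lower Hölder" property for less regular ones. In the calculus of variations, $C^{1,1}$ regularity is known for $C^2$ domains [10] and for geodesics in sets of positive reach [9]. To our knowledge, the earlier theorems on absolute continuity all require either finitely many qualified $C^{1,1}$ constraints or a one-sided curvature bound.

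The proof in [13] adapts Hager's induction on the number of active constraints and needs uniform estimates. We argue instead at a single typical point of the Cantor part. There $q$ moves infinitely faster than the absolutely continuous data, and it moves in one normal direction. This observation is familiar from the chain rule of Ambrosio and Dal Maso [1]. We combine it with the orthogonality of Clarke normals to Whitney strata, due to Bolte, Daniilidis, Lewis and Shiota [6], and we sort times according to strata, as is done for absolutely continuous curves in [11].

As in [13], relations (5), (6) are our starting point. We do not discuss when a minimizer satisfies them.

Section 2 collects the tools. Section 3 treats the velocity and the jumps of $q$, and Section 4 contains the main theorem. Section 5 gives a Hölder estimate for semialgebraic Hamiltonians and subsmooth semialgebraic constraints. Applications are in Section 6.

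## 2. Preliminaries

We write $T_K(x)$ for the contingent cone, $C_K(x)$ for Clarke's tangent cone and $N_K(x)=C_K(x)^-$ for its negative polar. The set $K$ is *sleek* if $T_K=C_K$ on $K$. A normal $\zeta\in N_K(x)$ is *proximal* if $\langle\zeta,y-x\rangle\le C|y-x|^2$ for some $C$ and all $y\in K$ near $x$.

**Definition 2.1.** An *extremal* is a trajectory/control pair $(z,\bar u)$ of (1), (2), together with $\lambda\in\{0,1\}$, an absolutely continuous $p$ and a function $\psi$ as in (5), such that $q=p+\psi$ satisfies (6). It is *normal* if $\lambda=1$.

Given an extremal, put $H_t=H(t,z(t),\cdot)$. Our basic assumption is

**(H)** the function $(t,\eta)\mapsto H_t(\eta)$ is finite and continuous on $[0,1]\times\mathbb R^n$.

Each $H_t$ is convex, and (4), (6) give

$$z'(t)\in\partial H_t(q(t))\quad\text{a.e.} \tag{8}$$

Since $q$ is bounded, (H) and (8) imply that $z$ is Lipschitz. By (5), $q$ is right continuous on $(0,1)$ and

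$$\psi(0+)\in N_K(z(0)),\qquad\psi(t)-\psi(t-)\in N_K(z(t))\quad\forall t\in(0,1]. \tag{9}$$

From now on we replace $\mu$ by the restriction of $|\nu|\mu$ to $(0,1)$, and $\nu$ by $\nu/|\nu|$. Thus, for $0<t<s<1$,

$$\psi(s)-\psi(t)=\int_{(t,s]}\nu\,d\mu,\qquad |\nu|=1\ \text{ and }\ \nu\in N_K(z)\quad\mu\text{-a.e.} \tag{10}$$

Let $\mu^c$ be the nonatomic singular part of $\mu$. Then $q$ has no Cantor part if and only if $\mu^c=0$. A continuous function of bounded variation with no Cantor part is absolutely continuous.

The word *definable* refers to a fixed o-minimal structure on the real field [12]. The reader may take it to mean semialgebraic. Sets described by first order formulas in definable sets are definable. We use three further facts, for which we refer to [12].

**(D1)** The domain of a definable map is a finite union of $C^1$ submanifolds on each of which the map is $C^1$, hence locally Lipschitz.

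**(D2)** A definable set has a finite partition into $C^2$ submanifolds (strata) satisfying Whitney's condition (a): if points $x_i$ of a stratum $M'$ converge to a point $x$ of a stratum $M$, and $T_{x_i}M'\to T$, then $T_xM\subset T$.

**(D3)** If $\omega:(0,\infty)\to[0,\infty)$ is bounded and semialgebraic and $\omega(0+)=0$, then $\omega(\delta)\le C\delta^\alpha$ for some $C>0$, $\alpha\in(0,1]$ and all $\delta>0$.

We call $K$ *locally definable* if every point of $K$ lies in an open ball whose intersection with $K$ is definable. Subanalytic sets are locally definable in the structure of globally subanalytic sets. This applies in particular to sets given by finitely many real analytic equations and inequalities.

**Definition 2.2.** Let $\mathcal F$ be an at most countable family of real $C^{1,1}_{loc}$ functions, each defined on an open subset of $\mathbb R^n$. Put

$$V(x)=span\{\nabla\phi(x)\mid\phi\in\mathcal F,\ \phi(x)=0\}.$$

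The family $\mathcal F$ is a *skeleton* of $K$ if $N_K(x)\subset V(x)$ for all $x\in K$. It is a *weak skeleton* if, for all $x\in K$, each element of $N_K(x)$ is proximal or belongs to $V(x)$.

The empty family is a weak skeleton of any closed convex set and of any set of positive reach.

**Proposition 2.3.** *A closed set $K$ has a skeleton in each of the following cases.*

*i) $K$ is of the form (7).*

*ii) $K$ is locally definable.*

*iii) $K$ is a finite union of closed sets that have a skeleton.*

*iv) $K=g^{-1}(D)$, where $g\in C^{1,1}_{loc}(\mathbb R^n;\mathbb R^m)$, $D$ is closed and has a skeleton, and $N_D(g(x))\cap\ker g'(x)^*=\{0\}$ for all $x\in K$.*

**Proof.** The cone $N_K(x)$ is the closed convex hull of the limiting normals at $x$. These are the limits of vectors $\zeta_i\in T_K(x_i)^-$ with $x_i\to x$ in $K$ [18, Chapter 6]. Since $V(x)$ is a subspace, it is enough to consider limiting normals.

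*i)* By [13, (30)], $N_K(x)$ is generated by the active gradients $\nabla d_j(x)$.

*ii)* This is the argument of [6]. Cover $K$ by countably many open balls in which it is definable, and apply (D2) in each of them. A vector $\zeta_i\in T_K(x_i)^-$ is orthogonal to the stratum through $x_i$. Passing to a subsequence and using condition (a), we see that every limiting normal at $x$ is orthogonal to the stratum through $x$. Each stratum of positive codimension is covered by countably many open sets in which it is the zero set of a $C^2$ submersion. The components of these submersions form a skeleton.

*iii)* A subsequence of the $x_i$ lies in one of the sets, so $\lim\zeta_i$ is a limiting normal to that set. Hence the union of the skeletons is a skeleton of $K$.

*iv)* By [18, Theorem 6.14], limiting normals to $K$ at $x$ belong to $g'(x)^*N_D(g(x))$. Compose the functions of a skeleton of $D$ with $g$. □

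For a nonempty finite $I\subset\mathcal F$, let $M_I$ be the set of points where the functions of $I$ vanish and have linearly independent gradients. For $x\in M_I$, let $Q_I(x)$ be the orthogonal projector onto the orthogonal complement of these gradients. If $0\ne\zeta\in V(x)$, then $x\in M_I$ and $Q_I(x)\zeta=0$ for some $I$. The gradients are locally Lipschitz, so Taylor's formula gives, as $y\to x$ in $M_I$,

$$Q_I(y)-Q_I(x)=O(|y-x|),\qquad (Id-Q_I(x))(y-x)=O(|y-x|^2). \tag{11}$$

The next lemma is a classical one-sided differentiation theorem.

**Lemma 2.4.** *Let $y$ be right continuous and of bounded variation on $(0,1)$. Write its derivative as $\xi\mu^c+\sigma$, with $\sigma$ singular with respect to $\mu^c$. Then for $\mu^c$-almost every $t$ the number $r=r(t,s):=\mu^c((t,s])$ is positive for all $s>t$, and*

$$y(s)-y(t)=r\,\xi(t)+o(r)\quad\text{as }s\to t+.$$

**Proof.** The continuous function $F(t)=\mu^c((0,t])$ carries $\mu^c$ to Lebesgue measure on an interval. Let $Z$ be the union of its level sets that contain more than one point. There are countably many of them, so $\mu^c(Z)=0$. Outside $Z$, the function $F$ is injective and $r>0$.

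If $|\sigma|$ is concentrated on a $\mu^c$-null Borel set $A$, then $F(A)$ is Lebesgue null, because $F^{-1}(F(A))\subset A\cup Z$. Hence the image measure $F_\#|\sigma|$ is singular. Finally,

$$\Big|y(s)-y(t)-\int_{F(t)}^{F(s)}\xi(F^{-1}(\tau))\,d\tau\Big|\le F_\#|\sigma|\big([F(t),F(s)]\big).$$

The result follows from Lebesgue's differentiation theorem. □

For absolutely continuous $y$ we have $\xi=0$, and for $y=q$ we have $\xi=\nu$. So, given an absolutely continuous function $a$, there is a set $\Theta\subset(0,1)$ of full $\mu^c$-measure with the following properties. At every $t\in\Theta$ the function $q$ is continuous, $\nu(t)$ is a unit vector of $N_K(z(t))$, and, as $s\to t+$,

$$r>0,\qquad s-t=o(r),\qquad a(s)-a(t)=o(r),\qquad q(s)-q(t)=r\,\nu(t)+o(r). \tag{12}$$

We shall also use that any subset of $\mathbb R$ has at most countably many points that are isolated in it from the left or from the right. Countable sets are $\mu^c$-null.

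## 3. $W^{2,1}$-Extremals and Jumps of the Adjoint State

We first adapt the analysis of jumps in [13, Section 3] to nondifferentiable Hamiltonians.

**Lemma 3.1.** *Assume (H) and let $t\in(0,1)$. Every cluster point of $(z(s)-z(t))/(s-t)$ as $s\to t+$ belongs to $\partial H_t(q(t))$. Every cluster point as $s\to t-$ belongs to $\partial H_t(q(t-))$.*

**Proof.** By (8), $\langle z'(\tau),e\rangle\le H_\tau(q(\tau)+e)-H_\tau(q(\tau))$ for all $e\in\mathbb R^n$ and almost all $\tau$. Average between $t$ and $s$, and pass to the limit using (H). □

**Proposition 3.2.** *Assume (H), and let $t\in(0,1)$ satisfy $T_K(z(t))=C_K(z(t))$. Then $H_t$ is constant on the segment $[q(t-),q(t)]$.*

**Proof.** By (9), $\zeta=q(t)-q(t-)\in N_K(z(t))$. Since $z$ is Lipschitz, there are right and left cluster points $v^+$, $v^-$ as in Lemma 3.1. Both $v^+$ and $-v^-$ belong to $T_K(z(t))$, so $\langle\zeta,v^+\rangle\le0\le\langle\zeta,v^-\rangle$. Thus the convex function $\theta\mapsto H_t(q(t-)+\theta\zeta)$ has a nonnegative subgradient at $0$ and a nonpositive one at $1$. It is therefore constant on $[0,1]$. □

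A differentiable convex function that is constant on a segment has the same gradient at both ends. Indeed, its gradient at the midpoint is orthogonal to the segment, and so is a subgradient at the ends.

Consider the following assumption. It holds whenever $\partial H/\partial p$ is locally Lipschitz on $graph(z)\times\mathbb R^n$.

**(L)** Each $H_t$ is differentiable, and there are $R>\|q\|_\infty$, $\ell>0$ and a nonnegative $\gamma\in L^1(0,1)$ such that $G(t,\eta):=\nabla H_t(\eta)$ satisfies

$$|G(s,\eta')-G(t,\eta)|\le\int_t^s\gamma(\tau)\,d\tau+\ell|\eta'-\eta|\qquad\forall\,t\le s,\ \ \eta,\eta'\in RB.$$

**Theorem 3.3.** *Let $K$ have a weak skeleton, and let an extremal satisfy (H) and (L). Then $v(t):=G(t,q(t))$, which equals $z'(t)$ almost everywhere, has bounded variation and no Cantor part on $(0,1)$. Moreover,*

$$\lim_{r\to0+}\frac{G(t,q(t)+r\nu(t))-G(t,q(t))}{r}=0\quad\text{for }\mu^c\text{-a.e. }t. \tag{13}$$

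*If $K$ is also sleek, then $z\in C^1([0,1])$, $z'$ is absolutely continuous, and $z'(t)=G(t,q(t))=G(t,q(t-))$ for all $t\in(0,1)$.*

**Proof.** By (L) and (10),

$$|v(s)-v(t)|\le\int_t^s(\gamma+\ell|p'|)\,d\tau+\ell\,\mu((t,s]).$$

So $v$ is right continuous and has bounded variation, and the Cantor part of its derivative has the form $\xi\mu^c$. Take $\Theta$ as in (12) with $a(t)=\int_0^t\gamma$. By Lemma 2.4 we may assume that $v(s)-v(t)=r\xi(t)+o(r)$ for all $t\in\Theta$.

Fix $t\in\Theta$. From (L) and (12) we get $v(s)=G(t,q(t)+r\nu(t))+o(r)$. The function $r(t,\cdot)$ is continuous, nondecreasing and positive, and tends to $0$ as $s\to t+$. It therefore takes every small positive value, and

$$\lim_{r\to0+}\frac{G(t,q(t)+r\nu(t))-G(t,q(t))}{r}=\xi(t). \tag{14}$$

We next use a local form of the Baillon–Haddad inequality [4]. For $\eta,\eta'$ near $q(t)$, put $d=G(t,\eta')-G(t,\eta)$. Convexity and (L) give

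$$H_t(\eta)+\langle G(t,\eta),\eta'-d/\ell-\eta\rangle\le H_t(\eta'-d/\ell)\le H_t(\eta')-\frac{\langle G(t,\eta'),d\rangle}{\ell}+\frac{|d|^2}{2\ell}.$$

Hence $H_t(\eta')-H_t(\eta)-\langle G(t,\eta),\eta'-\eta\rangle\ge|d|^2/(2\ell)$. Exchanging $\eta$ and $\eta'$ and adding, we obtain $|d|^2\le\ell\langle d,\eta'-\eta\rangle$. With (14) this yields

$$|\xi(t)|^2\le\ell\,\langle\xi(t),\nu(t)\rangle. \tag{15}$$

We claim that $E=\{t\in\Theta\mid\xi(t)\ne0\}$ is at most countable. Let $t\in E$. Since $v$ is continuous at $t$, the derivative $z'(t)$ exists and equals $v(t)$. By (15) and $s-t=o(r)$, the quotient $\langle\nu(t),v(s)-v(t)\rangle/(s-t)$ tends to $+\infty$ as $s\to t+$. Integration gives

$$\lim_{s\to t+}\frac{\langle\nu(t),z(s)-z(t)-(s-t)v(t)\rangle}{(s-t)^2}=+\infty. \tag{16}$$

It follows that an inequality

$$\langle\nu(t),z(s)-z(t)\rangle\le C(s-t)^2 \tag{17}$$

cannot hold on a set of times $s$ accumulating at $t$ from both sides. Indeed, it would force $\langle\nu(t),v(t)\rangle=0$ and then contradict (16).

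In particular, $\nu(t)$ is not proximal. So $E$ is the union of the countably many sets

$$E_I=\{t\in E\mid z(t)\in M_I,\ Q_I(z(t))\nu(t)=0\}.$$

If $t\in E_I$, then (11) gives (17) for all $s\in E_I$ near $t$. Thus every point of $E_I$ is isolated in $E_I$ from at least one side, and the claim follows. Hence $\xi=0$ $\mu^c$-almost everywhere. This proves (13) and shows that $v$ has no Cantor part.

If $K$ is sleek, Proposition 3.2 gives $v(t-)=G(t,q(t-))=G(t,q(t))=v(t)$ on $(0,1)$. So $v$ is absolutely continuous on $(0,1)$ and extends to an absolutely continuous function on $[0,1]$. □

**Example 3.4.** Let $g:\mathbb R\to\mathbb R$ be convex, with right derivative $c$, and let $K=\{x\in\mathbb R^2\mid x_2\le g(x_1)\}$. Minimize $\frac12\int_0^1u^2\,dt$ subject to $x_1'=1$, $x_2'=u\in\mathbb R$, with end points $(0,g(0))$ and $(1,g(1))$. The trajectory $z(t)=(t,g(t))$ is optimal, because every admissible $x$ satisfies

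$$\frac12\int_0^1\big((x_2')^2-c^2\big)\,dt\ge\int_0^1c\,(x_2'-c)\,dt=\int_{(0,1)}(g-x_2)\,dc\ge0.$$

It is a normal extremal with constant $p$ and with $q=(-c^2/2,\,c)$. Every normal adjoint state has second component $c$ on $(0,1)$. The Hamiltonian $H=\eta_1+\eta_2^2/2$ is a polynomial, and its gradient is strongly monotone in the normal directions along $z$.

*i)* For $g(t)=|t-\frac12|$, the set $K$ is semialgebraic but not sleek. Both $z'$ and $q$ jump.

*ii)* For $g(t)=|t-\frac12|^{1+1/j}$ with an integer $j\ge2$, the set $K$ is semialgebraic and has $C^1$ boundary. Neither $z''$ nor $q'$ belongs to $L^{j/(j-1)}$. So no integrability exponent greater than one is valid for all sleek semialgebraic sets.

*iii)* Given $\alpha\in(0,1)$, let $c$ be a nondecreasing, $\alpha$-Hölder singular function that is not constant on $[0,1]$. Then $K$ has $C^{1,\alpha}$ boundary, while $z'$ and $q$ have a Cantor part.

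*iv)* With $K$ as in *iii)*, choose a nonnegative $\chi\in C^\infty(\mathbb R^2)$ whose zero set is $K$. The sleek set

$$K\times\{0\}=\{x_3\le0\}\cap\{x_3\ge\chi(x_1,x_2)\}$$

is the intersection of two $C^\infty$ domains. Add the equation $x_3'=u_2$ and the running cost $u_2^2/2$. The Hamiltonian keeps the properties above, and the Cantor parts remain. Thus, for sleek sets, the qualification in (7) can be dropped when the inequalities are analytic, but not when they are only $C^\infty$.

## 4. The Cantor Part of the Adjoint State

We use three further conditions on an extremal. The first excludes flat segments in normal directions.

**(S)** If $t\in(0,1)$, $\eta_1-\eta_2\in N_K(z(t))$ and $H_t$ is constant on $co\{q(t),\eta_1,\eta_2\}$, then $\eta_1=\eta_2$.

The second says that the functions $H_t$ belong to one definable family.

**(T)** There are $R>\|q\|_\infty$, a definable set $A\subset\mathbb R^d$, a definable function $h:A\times RB\to\mathbb R$ and an absolutely continuous $a:[0,1]\to A$ such that $H_t(\eta)=h(a(t),\eta)$ for all $t\in[0,1]$ and $\eta\in RB$.

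If $H$ is definable, then (T) holds with $a(t)=(t,z(t))$. The third condition, which presupposes (L), is a pointwise form of strong monotonicity.

**(M)** For all $t\in(0,1)$ and all unit vectors $\zeta\in N_K(z(t))$,

$$k(t,\zeta):=\limsup_{r\to0+}\frac{\langle G(t,q(t-)+r\zeta)-G(t,q(t-)),\zeta\rangle}{r}>0.$$

**Theorem 4.1.** *Consider an extremal, normal or not, that satisfies (H). Assume one of the following:*

*A) $K$ has a skeleton, and (S) and (T) hold;*

*B) $K$ has a weak skeleton, and (L) and (M) hold.*

*Then $\psi$ has no Cantor part. If $K$ is also sleek, then $\psi$ and $q$ are absolutely continuous on $(0,1)$, and $\psi'(t)\in N_K(z(t))$ almost everywhere.*

**Remark.** In [13, Corollary 3.5], $H_t$ is differentiable and $z'(t)=\nabla H_t(q(t))$. The hypothesis made there is that the relations $\eta_1-\eta_2\in N_K(z(t))$, $H_t(\eta_1)=H_t(\eta_2)$ and $\nabla H_t(\eta_1)=\nabla H_t(\eta_2)=z'(t)$ force $\eta_1=\eta_2$. This implies (S), since $\nabla H_t$ is constant on any convex set on which $H_t$ is constant. □

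**Proof.** In case B, relations (13) and (M) are incompatible at every point where $q$ is continuous and $\nu(t)$ is a unit normal. Hence $\mu^c=0$.

In case A, take $\Theta$ as in (12), with the function $a$ given by (T). We show that $\Theta$ is at most countable, which again gives $\mu^c=0$.

*Step 1: a definable map.* For $w=(\alpha,Q,y)\in A\times\mathbb R^{n\times n}\times\mathbb R^n$, let

$$S(w)=\operatorname{argmin}\{h(\alpha,\eta)\mid\eta\in RB,\ Q\eta=y\},\qquad W=\{w\mid S(w)\ne\emptyset\}.$$

For $w\in W$, let $\Pi(w)$ be the orthogonal projector whose kernel is $span(S(w)-S(w))$. It sends all points of $S(w)$ to one vector, which we call $b(w)$.

Every element of this span is a linear combination of $n$ differences of points of $S(w)$. So $W$ and the graph of $(\Pi,b)$ are described by first order formulas, and are definable. By (D1), $W$ is a finite union of sets $W_i$ on each of which $(\Pi,b)$ is locally Lipschitz.

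*Step 2: the adjoint state solves this minimization problem.* Since $K$ has a skeleton, $\Theta$ is the union of the countably many sets

$$\Theta_I=\{t\in\Theta\mid z(t)\in M_I,\ Q_I(z(t))\nu(t)=0\}.$$

Fix $I$. For $t\in\Theta_I$, put

$$Q(t)=Q_I(z(t)),\qquad w(t)=\big(a(t),Q(t),Q(t)q(t)\big).$$

Let $E$ be the set of points of $\Theta_I$ that are not isolated in $\Theta_I$ from the right. Then $\Theta_I\setminus E$ is at most countable.

Let $t\in E$, and let $v$ be a cluster point of $(z(s)-z(t))/(s-t)$ as $s\to t+$ in $\Theta_I$. By (11), $Q(t)v=v$. By Lemma 3.1, $v\in\partial H_t(q(t))$. Therefore, whenever $Q(t)\eta=Q(t)q(t)$,

$$H_t(\eta)\ge H_t(q(t))+\langle v,\eta-q(t)\rangle=H_t(q(t)).$$

We have shown that

$$q(t)\in S(w(t)),\qquad \Pi(w(t))\,q(t)=b(w(t))\qquad\forall t\in E. \tag{18}$$

In particular, $E$ is the union of the sets $E_i=\{t\in E\mid w(t)\in W_i\}$.

*Step 3: every point of $E_i$ is isolated in $E_i$ from the right.* Suppose that $t\in E_i$ is not, and let $s\to t+$ in $E_i$. By (11), (12) and the Lipschitz continuity of $z$, we have $Q(s)-Q(t)=O(s-t)=o(r)$. Since $Q(t)\nu(t)=0$,

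$$Q(s)q(s)-Q(t)q(t)=(Q(s)-Q(t))q(s)+Q(t)\big(r\nu(t)+o(r)\big)=o(r).$$

Also $a(s)-a(t)=o(r)$. Thus $w(s)-w(t)=o(r)$. Both points lie in $W_i$, so (18) gives

$$\Pi(w(t))(q(s)-q(t))=b(w(s))-b(w(t))-\big(\Pi(w(s))-\Pi(w(t))\big)q(s)=o(r).$$

Dividing by $r$ and using (12), we get $\Pi(w(t))\nu(t)=0$. In other words, $\nu(t)\in span(S-S)$, where $S=S(w(t))$.

The set $S$ is convex because $H_t$ is convex. So $S-S$ is convex and symmetric, and its span is the union of its positive multiples. Hence there are $\eta_1,\eta_2\in S$ and $\varepsilon>0$ with

$$\eta_1-\eta_2=\varepsilon\nu(t)\in N_K(z(t))\setminus\{0\}.$$

But $H_t$ is constant on $S$, and $S\supset co\{q(t),\eta_1,\eta_2\}$. This contradicts (S).

Thus every $E_i$ is at most countable. The same then holds for every $\Theta_I$ and for $\Theta$.

*Step 4: sleek constraints.* Let $K$ be sleek, and suppose that $\zeta=q(t)-q(t-)\ne0$ for some $t\in(0,1)$. By (9) and Proposition 3.2, $\zeta\in N_K(z(t))$ and $H_t$ is constant on $[q(t-),q(t)]$. In case A this contradicts (S). In case B, $G(t,\cdot)$ is constant on this segment, so $k(t,\zeta/|\zeta|)=0$, which contradicts (M).

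So $\mu$ has no atoms. As $\mu^c=0$, it is absolutely continuous, and (10) gives $\psi'=\nu\,d\mu/dt\in N_K(z)$ almost everywhere. □

By Example 3.4 *ii)*, a bound on $\psi'$ requires information on curvature. Let $\kappa(x)\in[0,\infty]$ be the infimum of the numbers $c\ge0$ such that

$$\langle\zeta,y-x\rangle\le\tfrac c2|\zeta|\,|y-x|^2$$

for all $\zeta\in N_K(x)$ and all $y\in K$ in some neighborhood of $x$.

**Proposition 4.2.** *In case B of Theorem 4.1, let $K$ be sleek. For almost every $t$ such that $\psi'(t)\ne0$ and $\kappa(z(t))<\infty$, the vector $\zeta=\psi'(t)/|\psi'(t)|$ satisfies*

$$k(t,\zeta)\,|\psi'(t)|\le\gamma(t)+\ell|p'(t)|+\kappa(z(t))\,|z'(t)|^2. \tag{19}$$

*In particular, if $\inf k>0$ and $\gamma$, $p'$, $\kappa\circ z$ are bounded, then $\psi$ is Lipschitz on $(0,1)$ and $z'$ is Lipschitz on $[0,1]$.*

**Proof.** By Theorems 3.3 and 4.1, at almost every $t$ the functions $p$, $\psi$, $z'$ are differentiable, $t$ is a Lebesgue point of $\gamma$, and $\psi'(t)\in N_K(z(t))$. Insert the second order expansion of $z$ at such a $t$ in the definition of $\kappa$. This gives $\langle\zeta,z'(t)\rangle=0$ and

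$$\langle\zeta,z''(t)\rangle\le\kappa(z(t))|z'(t)|^2.$$

By (L), as $\delta\to0+$,

$$|z'(t+\delta)-G(t,q(t)+\delta\psi'(t))|\le\delta\big(\gamma(t)+\ell|p'(t)|\big)+o(\delta).$$

Therefore

$$\frac{\langle G(t,q(t)+\delta\psi'(t))-G(t,q(t)),\zeta\rangle}{\delta}\le\langle\zeta,z''(t)\rangle+\gamma(t)+\ell|p'(t)|+o(1).$$

The upper limit of the left-hand side is $k(t,\zeta)|\psi'(t)|$, which proves (19). The last statement follows from (19) and (L). □

**Remark.** We check that [13, Theorem 4.2] is a special case of these results. Its hypotheses give (H), and (L) with constant $\gamma$. Its monotonicity hypothesis [13, (31)] applies at the point $q(t-)$, since $G(t,q(t-))=z'(t)$, and gives $\inf k>0$. The set (7) is sleek and has a skeleton. Finally, by [13, Proposition 4.1] there is $\rho>0$ such that every normal $\zeta$ at $z(t)$ is a combination $\sum\beta_j\nabla d_j(z(t))$ of active gradients with $\beta_j\ge0$ and $\sum\beta_j\le|\zeta|/\rho$. Taylor's formula for the $d_j$ then bounds $\kappa\circ z$. □

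The Hamiltonian of Example 3.4 satisfies (L), (M), (S) and (T), so that example shows the role of the assumptions on $K$ in Theorem 4.1. The next one concerns the assumptions on $H$.

**Example 4.3.** Let $c$ be the Cantor function, extended to $\mathbb R$ by the constants $0$ and $1$.

*i) Condition (T) cannot be replaced by $H\in C^\infty$.* Choose nonnegative $\chi_\pm\in C^\infty(\mathbb R^2)$ such that $\chi_\pm(t,\eta)>0$ exactly when $\pm(\eta-c(t))>0$, and $\chi_\pm\ge1$ when $\pm\eta\ge3$. Put

$$G(t,\eta)=\int_0^\eta\chi_+(t,s)\,ds+\int_1^\eta\chi_-(t,s)\,ds,\qquad H(t,\eta)=\int_0^\eta G(t,s)\,ds.$$

Then $H$ is $C^\infty$, strictly convex and superlinear in $\eta$, and $G(t,c(t))=0$. It is the Hamiltonian, for $\lambda=1$, of the system $x'=u\in\mathbb R$ with $L(t,u)=\max_\eta(\eta u-H(t,\eta))$.

Take $K=(-\infty,0]$ and $x(0)=x(1)=0$. We have $L(t,u)\ge L(t,0)+c(t)u$, and $\int c\,x'\,dt=-\int x\,dc\ge0$ for every admissible $x$. So $z=0$ is optimal. Conditions (L) and (S) hold, but the only normal adjoint state is $q=c$.

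*ii) Condition (S) cannot be omitted.* Put $g(t)=\int_0^tc$. Consider $x_1'=x_2$, $x_2'=u\in\mathbb R$, with $L=u^2/2-g(t)u$, $K=\{x_1\le0\}$ and $x(0)=x(1)=0$. Since $-\int gu\,dt=-\int x_1\,dc\ge0$, the trajectory $z=0$ is optimal. For $\lambda=1$, the function $H_t(\eta)=(\eta_2+g(t))^2/2$ satisfies (L) and (T). Condition (6) and the adjoint equation $-q_2'=q_1$ force $q=(c,-g)$.

## 5. Hölder Continuity for Semialgebraic Data

Following [3], we call $K$ *subsmooth* if, for all $x_0\in K$ and $\varepsilon>0$,

$$\langle\zeta,y-x\rangle\le\varepsilon|\zeta|\,|y-x|$$

whenever $x,y\in K$ are close enough to $x_0$ and $\zeta\in N_K(x)$. Such a set is sleek, and $N_K$ has closed graph. Closed convex sets are subsmooth. So are sets defined by finitely many $C^1$ inequalities with positively linearly independent active gradients.

**Theorem 5.1.** *Fix $\lambda\in\{0,1\}$. Let $K$ be semialgebraic and subsmooth, and let $H$ be finite, continuous and semialgebraic on $[0,1]\times K\times\mathbb R^n$. Assume that, for all $(t,x)\in[0,1]\times K$,*

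$$\eta'-\eta\in N_K(x)\ \text{ and }\ H(t,x,\cdot)\text{ constant on }[\eta,\eta']\quad\Longrightarrow\quad\eta=\eta'. \tag{20}$$

*Then for every $R>0$ there are $C,\theta>0$ with the following property. If $\|z\|_\infty$, $\|q\|_\infty$, $\|p'\|_\infty$ and $\mu((0,1))$ are at most $R$ for an extremal, then $q$ is absolutely continuous on $(0,1)$ and*

$$|q(s)-q(t)|\le C|s-t|^\theta\qquad\forall s,t\in(0,1).$$

**Remark.** By Example 3.4 *ii)*, the best exponent $\theta$ can be arbitrarily small. □

**Proof.** Absolute continuity follows from Theorem 4.1 A. All constants below depend only on $K$, $H$ and $R$. By (8), $|z'|\le C$. Put $K_R=K\cap RB$.

The graph of $N_K$ is semialgebraic. Apply (D3) to the modulus of continuity of $H$ on $[0,1]\times K_R\times RB$ and to the modulus of subsmoothness of $K$ on $K_R$. Both tend to zero by compactness. We obtain $\alpha\in(0,1]$ such that

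$$|H(s,y,\eta)-H(t,x,\eta)|\le C(|s-t|+|y-x|)^\alpha,\qquad\langle\zeta,y-x\rangle\le C|y-x|^{1+\alpha} \tag{21}$$

for $s,t\in[0,1]$, $x,y\in K_R$, $\eta\in RB$ and $\zeta\in N_K(x)\cap B$.

*Step 1: a quantitative form of (20).* Define

$$D(t,x,\eta,\eta')=\max\{H(t,x,\eta),H(t,x,\eta')\}-H\Big(t,x,\frac{\eta+\eta'}2\Big).$$

By convexity, $D\ge0$, with equality only if $H(t,x,\cdot)$ is constant on $[\eta,\eta']$. Define also the compact convex sets

$$Z(x,\varepsilon)=co\bigcup\{N_K(y)\cap RB\mid y\in K,\ |y-x|\le\varepsilon\}.$$

Let $\omega(\varepsilon)$ be the supremum of $|\eta'-\eta|$ over all $t\in[0,1]$, $x\in K_R$ and $\eta,\eta'\in RB$ such that

$$D(t,x,\eta,\eta')\le\varepsilon,\qquad\eta'-\eta\in Z(x,\varepsilon)+\varepsilon B.$$

The function $\omega$ is bounded. It is semialgebraic because, by Carathéodory's theorem, $n+1$ points suffice in the convex hull.

Let $\varepsilon_i\to0$ and $x_i\to x$. Since $N_K$ has closed graph and convex values, Carathéodory's theorem also shows that limits of points of $Z(x_i,\varepsilon_i)$ belong to $N_K(x)$. Compactness and (20) then give $\omega(0+)=0$. By (D3), $\omega(\varepsilon)\le C\varepsilon^\beta$ for some $\beta\in(0,1]$.

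*Step 2: $D$ is small in the mean.* Let $J=(t_0,t_1)\subset(0,1)$ have length $\delta$, and let $s\in J$. By (10) and Fubini's theorem,

$$\int_J\langle z'(t),\psi(t)-\psi(s)\rangle\,dt=\int_{(t_0,s]}\langle z(t_0)-z(\tau),\nu(\tau)\rangle\,d\mu(\tau)+\int_{(s,t_1)}\langle z(t_1)-z(\tau),\nu(\tau)\rangle\,d\mu(\tau).$$

By (21), the right-hand side is at most $C\delta^{1+\alpha}$. As $p$ is Lipschitz,

$$\frac1\delta\int_J\langle z'(t),q(t)-q(s)\rangle\,dt\le C\delta^\alpha. \tag{22}$$

Put $h=H_{t_0}$ and $\bar h=\delta^{-1}\int_Jh(q(t))\,dt$. For $t\in J$, (21) gives $|H_t-h|\le C\delta^\alpha$ on $RB$. Test the subgradient relation (8) at $q(s)$ and at $(q(s)+q(t))/2$, integrate in $t$, and use (22). For every $s\in J$ this yields

$$h(q(s))\ge\bar h-C\delta^\alpha,\qquad\frac1\delta\int_Jh\Big(\frac{q(s)+q(t)}2\Big)\,dt\ge\bar h-C\delta^\alpha.$$

The first inequality implies

$$\max\{h(q(s)),h(q(t))\}\le h(q(s))+h(q(t))-\bar h+C\delta^\alpha.$$

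Write $D_{s,t}=D(t_0,z(t_0),q(s),q(t))$. Averaging in $s$ and $t$ and using the second inequality, we get

$$\frac1{\delta^2}\int_J\int_JD_{s,t}\,ds\,dt\le C\delta^\alpha. \tag{23}$$

*Step 3: conclusion.* For $s<t$ in $J$, (10) gives $q(t)-q(s)\in Z(z(t_0),C\delta)+C\delta B$. By Step 1, $|q(t)-q(s)|\le C(D_{s,t}+\delta)^\beta$. Jensen's inequality and (23) now give, with $\theta=\alpha\beta$,

$$\frac1{\delta^2}\int_J\int_J|q(t)-q(s)|\,ds\,dt\le C\delta^\theta.$$

We finish by Campanato's argument [8]. The means of $q$ over $J$ and over either half of $J$ differ by at most $C\delta^\theta$. Halve $J$ repeatedly towards one of its end points and sum the geometric series. This shows that $q(t_0+)$ and $q(t_1-)$ both lie within $C\delta^\theta$ of the mean over $J$. Since $q$ is continuous on $(0,1)$, the estimate follows. □

## 6. Applications

We begin with optimal controls. The next statement needs no condition linking the dynamics or the control set to the normals of $K$.

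**Corollary 6.1.** *Let $K$ be sleek and have a weak skeleton. Let $U(t)=U\subset\mathbb R^m$ be closed and convex, and let $f(t,x,u)=f_0(t,x)+F(t,x)u$ with $f_0$, $F$ locally Lipschitz. Assume that $L$ is continuous and differentiable in $u$, that $L_u$ is locally Lipschitz, and that for some $k>0$*

$$\langle L_u(t,x,u)-L_u(t,x,u'),u-u'\rangle\ge k|u-u'|^2\qquad\forall\,t,x,u,u'.$$

*Then the control of every normal extremal agrees almost everywhere with an absolutely continuous function.*

**Proof.** For $e\in\mathbb R^m$, let $u^*(t,e)$ be the unique maximizer of $\langle e,u\rangle-L(t,z(t),u)$ on $U$. Adding the variational inequalities satisfied by $u_i=u^*(t_i,e_i)$, $i=1,2$, we find

$$k|u_1-u_2|\le|e_1-e_2|+|L_u(t_1,z(t_1),u_2)-L_u(t_2,z(t_2),u_2)|. \tag{24}$$

So $u^*$ is continuous. By (6), $\bar u(t)=u^*(t,F(t,z(t))^*q(t))$ almost everywhere, and hence $\bar u$ is essentially bounded.

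Add the state equation $y'=u$, replace $K$ by $K\times\mathbb R^m$, and extend $p$ and $\psi$ by zero components. We obtain an extremal of the enlarged system, whose constraint set is sleek and has a weak skeleton. The new Hamiltonian satisfies (H). Its gradient at $(\eta,e)$ is $(f_0+Fu^*,u^*)$, where $u^*=u^*(t,F^*\eta+e)$, and (24) gives (L). By Theorem 3.3, $y'$ is absolutely continuous, and $y'=\bar u$ almost everywhere. □

The second application requires neither convexity nor normality.

**Corollary 6.2.** *Let $K$ be sleek and have a skeleton, and let $U(t)=U\subset\mathbb R^m$ be compact and semialgebraic. Let $f$ and $L$ be polynomials in $u$ whose coefficients are locally Lipschitz in $(t,x)$. Consider an extremal with $\lambda\in\{0,1\}$. Assume that for every $t\in(0,1)$, every nonzero $\zeta\in N_K(z(t))$ and every $u\in U$ attaining the supremum in $H_t(q(t))$,*

$$\langle\zeta,f(t,z(t),u)\rangle=0\quad\Longrightarrow\quad f_u(t,z(t),u)^*\zeta\notin span\,N_U(u). \tag{25}$$

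*Then $q$ is absolutely continuous on $(0,1)$.*

**Proof.** Let $a(t)$ be the vector of all coefficients of $f$ and $L$ at $(t,z(t))$. It is absolutely continuous. The maximum in (4) is a continuous semialgebraic function of these coefficients and of $\eta$. So (H) and (T) hold.

To check (S), suppose that $H_t$ is constant on $\Delta=co\{q(t),\eta_1,\eta_2\}$ and that $\zeta=\eta_1-\eta_2\in N_K(z(t))$. Let $u$ attain the maximum in (4) at $\bar\eta=(q(t)+\eta_1+\eta_2)/3$. The affine function

$$\eta\mapsto\langle\eta,f(t,z(t),u)\rangle-\lambda L(t,z(t),u)$$

does not exceed the constant value of $H_t$ on $\Delta$, and it equals that value at $\bar\eta$. Hence it equals that value on all of $\Delta$.

Thus $u$ is a maximizer at $q(t)$, $\eta_1$ and $\eta_2$, and $\langle\zeta,f(t,z(t),u)\rangle=0$. Fermat's rule gives $f_u^*\eta_i-\lambda L_u\in N_U(u)$ for $i=1,2$, so $f_u^*\zeta\in span\,N_U(u)$. By (25), $\zeta=0$. Theorem 4.1 A now applies. □

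Finally, the necessary conditions without measures of [13, Theorem 5.2] extend to our constraints.

**Corollary 6.3.** *Under the assumptions of Theorem 4.1, let $K$ be sleek. Suppose that $\varphi$ is locally Lipschitz, that $K_1$ is closed, and that the extremal satisfies*

$$-p'=f_x(t,z,\bar u)^*q-\lambda L_x(t,z,\bar u)\quad\text{a.e.},$$

$$(p(0),-p(1)-\psi(1))\in\lambda\partial\varphi(z(0),z(1))+N_{K_1}(z(0),z(1)).$$

*Then the restriction of $q$ to $(0,1)$ extends to an absolutely continuous function $\tilde q$ on $[0,1]$ that satisfies (6) and*

$$-\tilde q'\in f_x(t,z,\bar u)^*\tilde q-\lambda L_x(t,z,\bar u)-N_K(z)\quad\text{a.e.},$$

$$(\tilde q(0),-\tilde q(1))\in\lambda\partial\varphi(z(0),z(1))+N_{K_1}(z(0),z(1))+N_K(z(0))\times N_K(z(1)).$$

**Proof.** The extension and the differential inclusion come from Theorem 4.1. Since $\tilde q(0)=p(0)+\psi(0+)$ and $\tilde q(1)=p(1)+\psi(1-)$, the end point condition follows from (9). □

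## References

[1] L. Ambrosio, G. Dal Maso: A general chain rule for distributional derivatives, Proc. Amer. Math. Soc. 108 (1990) 691–702.

[2] A. V. Arutyunov, D. Yu. Karamzin: On some continuity properties of the measure Lagrange multiplier from the maximum principle for state constrained problems, SIAM J. Control Optim. 53 (2015) 2514–2540.

[3] D. Aussel, A. Daniilidis, L. Thibault: Subsmooth sets: functional characterizations and related concepts, Trans. Amer. Math. Soc. 357 (2005) 1275–1301.

[4] J.-B. Baillon, G. Haddad: Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, Israel J. Math. 26 (1977) 137–150.

[5] P. Bettiol, H. Frankowska: Hölder continuity of adjoint states and optimal controls for state constrained problems, Appl. Math. Optim. 57 (2008) 125–147.

[6] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota: Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007) 556–572.

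[7] J. F. Bonnans: Lipschitz solutions of optimal control problems with state constraints of arbitrary order, Ann. Acad. Rom. Sci. Ser. Math. Appl. 2 (2010) 78–98.

[8] S. Campanato: Proprietà di hölderianità di alcune classi di funzioni, Ann. Scuola Norm. Sup. Pisa (3) 17 (1963) 175–188.

[9] A. Canino: On $p$-convex sets and geodesics, J. Differ. Equations 75 (1988) 118–157.

[10] P. Cannarsa, R. Capuani, P. Cardaliaguet: $C^{1,1}$-smoothness of constrained solutions in the calculus of variations with application to mean field games, Math. Eng. 1 (2019) 174–203.

[11] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee: Stochastic subgradient method converges on tame functions, Found. Comput. Math. 20 (2020) 119–154.

[12] L. van den Dries, C. Miller: Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[13] H. Frankowska: Regularity of minimizers and of adjoint states in optimal control under state constraints, J. Convex Analysis 13 (2006) 299–328.

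[14] G. N. Galbraith, R. B. Vinter: Lipschitz continuity of optimal controls for state constrained problems, SIAM J. Control Optim. 42 (2003) 1727–1744.

[15] W. W. Hager: Lipschitz continuity for constrained processes, SIAM J. Control Optim. 17 (1979) 321–338.

[16] D. Karamzin, F. L. Pereira: On a few questions regarding the study of state-constrained problems in optimal control, J. Optim. Theory Appl. 180 (2019) 235–255.

[17] K. Malanowski: On the regularity of solutions to optimal control problems for systems linear with respect to control variable, Arch. Automat. Telemech. 23 (1978) 227–241.

[18] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[19] I. A. Shvartsman, R. B. Vinter: Regularity properties of optimal controls for problems with time-varying state and control constraints, Nonlinear Anal. 65 (2006) 448–474.

[20] R. B. Vinter: Optimal Control, Birkhäuser, Boston (2000).
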